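# Tail dependence and the oracle property in additive inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of one component of an additive signal which is observed after convolution, at random design points with exponential tails. The standardized minimax risk, given the design, is shown to converge to the minimax risk of a limit experiment. This experiment combines a white noise model with a regression on the Poisson process of extreme design points. As a consequence we obtain a necessary and sufficient condition for the oracle property. It fails precisely when the inverse of the convolution operator decays slowly enough and the predictors are tail dependent. In an example with isotropic Laplace blur and a sufficiently spread out design, it fails if and only if the dimension is even and the correlation of the predictors exceeds 1/2.

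*Keywords:* inverse regression; additive models; oracle property; minimax risk; tail dependence

*Mathematical subject classification:* Primary 62G08; Secondary 62C20, 62G32

## 1 Introduction

This paper is concerned with the inverse regression model

$$Y_k=(\psi*\theta)(\mathbf X_k)+\varepsilon_k,\qquad k=1,\dots,N. \tag{1.1}$$

The predictors $\mathbf X_k=(X_{k,1},\dots,X_{k,d})^T$, $d\ge2$, are i.i.d., and the errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the predictors. The function $\psi$ is known and integrates to one. The signal is additive, $\theta(\mathbf y)=\theta_0+\sum_j\theta_j(y_j)$. Hence the regression function is $\theta_0+\sum_jg_j(y_j)$, where $g_j=\psi_j*\theta_j$ and $\psi_j$ is the $j$th marginal of $\psi$.

In direct regression a component of an additive model can be estimated as accurately as if the other components were known. This *oracle property* holds for rates [see Stone (1985)], for the bias and variance of smooth backfitting [see Mammen et al. (1999)], and for minimax constants [see Horowitz et al. (2006)]. Wahl (2014) obtained the oracle constant under an angle condition and a Hilbert–Schmidt condition on the design. Further results of this type are given by Gregory et al. (2021), and Jirak et al. (2026) proved asymptotic equivalence to a white noise model for designs on a cube.

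For model (1.1), Hildebrandt et al. (2013) studied marginal integration. Bissantz et al. (2013) combined smooth backfitting with Fourier inversion and deduced an oracle property from bounds on the variance. They point out that Fourier inversion needs observations far from the origin, while the theory of backfitting needs a compact support, and they transform the design to the unit cube. The design is known to affect rates in inverse problems [see Pensky (2013)], as do the tails of the target in density deconvolution [see Belomestny and Goldenshluger (2021)].

We ask whether the far observations can destroy the oracle property. Deconvolution is in general not local, so $\theta_1(x)$ depends on the values of $g_1$ near the largest observed $|X_{k,1}|$. Only a few observations are available there. If their other coordinates are extreme as well, the other components cannot be estimated at these points and cannot be removed.

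We show that this is the only obstruction in the setting considered here. The risks are defined in Section 2. Section 3 gives their exact asymptotic behaviour, for all estimators and not only linear ones, and characterizes the oracle property. To our knowledge, no connection between this property and tail dependence has been made before. Examples are discussed in Section 4, and the proofs are deferred to Section 5.

## 2 Minimax risk in additive inverse regression

Write $\Phi_v(w)=\int e^{iwy}v(y)\,dy$, and let $\Theta$ be the set of signals with

$$|\theta_0|\le L_0,\qquad \frac1{2\pi}\int(1+w^2)^{s_j}|\Phi_{\theta_j}(w)|^2dw\le L_j^2\quad(j=1,\dots,d),$$

where all $L_j>0$. We fix $x\in\mathbb R$ and centre the first component in the usual way, so that the target is

$$T=\theta_1(x)-\frac1N\sum_{k=1}^Ng_1(X_{k,1}).$$

Since the design is ancillary, we consider the conditional minimax risk [as in Armstrong and Kolesár (2018)]

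$$R_N=\inf_{\hat T}\sup_{\theta\in\Theta}\mathbb E\big[(\hat T-T)^2\mid\mathbf X_1,\dots,\mathbf X_N\big].$$

No knowledge of the design distribution is needed to attain it. Let $R_N^{or}$ be the same quantity when $\theta_0,\theta_2,\dots,\theta_d$ are known. We say that the **oracle property** holds if $R_N/R_N^{or}\to1$ in probability.

Two further objects are needed. The first is the deconvolution kernel $K$, the tempered distribution with Fourier transform $1/\Phi_{\psi_1}$, for which $\theta_1=K*g_1$. The second describes the extremes of the design. Let $f_j$ be the density of $X_{1,j}$, define $b_{N,j}$ by $\mathbb P(|X_{1,j}|>b_{N,j})=1/N$, and put

$$\mathbf Z_k^{(N)}=\Big(\operatorname{sign}(X_{k,j})\,e^{a_j(|X_{k,j}|-b_{N,j})}\Big)_{j=1,\dots,d},$$

where $a_j$ is the tail parameter in (A3) below.

## 3 Asymptotic properties

We work under the following assumptions. The index $j=1$ is omitted from $s_j,\beta_j,t_j,a_j,\delta_j$ and $b_{N,j}$.

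- **(A1)** $|\Phi_{\psi_j}(w)|\asymp(1+|w|)^{-\beta_j}$ on $\mathbb R$, with $\beta_j\ge0$, $s_j>1/2$ and $t_j:=s_j+\beta_j>1$. Moreover $w^\beta\Phi_{\psi_1}(w)\to c_\psi\in\mathbb C\setminus\{0\}$ as $w\to+\infty$.

- **(A2)** $K=K_0+K_1$, where $K_0$ is a distribution with compact support and $K_1$ is a bounded function. Either $K_1=0$, or
$$K_1(x\mp y)=y^\alpha e^{-\kappa y}\big(p_\pm(y)+o(1)\big)\qquad(y\to\infty)$$
for some $\alpha\in\mathbb R$, $\kappa>0$ and real trigonometric polynomials $p_+,p_-$ which are not both zero.

- **(A3)** Each $f_j$ is positive and continuous, and $f_j(y)\sim c_j|y|^{\delta_j}e^{-a_j|y|}$ as $|y|\to\infty$, with $a_j,c_j>0$. For $j\ge2$ the conditional density $f_{j|1}(\cdot\mid y)$ of $X_{1,j}$ given $X_{1,1}=y$ exists and is continuous in $L^1$ at $y=x$.

- **(A4)** There is a $c_0>0$ such that $\operatorname{Var}\sum_jv_j(X_{1,j})\ge c_0\sum_j\operatorname{Var}v_j(X_{1,j})$ for all bounded measurable $v_1,\dots,v_d$.

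- **(A5)** $N\,\mathbb P(\mathbf Z_1^{(N)}\in\cdot)$ converges to a measure $\Lambda$ on $\mathbb R^d\setminus\{0\}$, weakly on sets bounded away from the origin.

**Remark 3.1** Assumption (A4) is the usual exclusion of concurvity. For $d=2$ it says that the maximal correlation is less than one. Assumption (A5) is the standard domain of attraction condition of multivariate extreme value theory [see Resnick (2007), Ch. 6]. Since $Ne^{-a_jb_{N,j}}$ is slowly varying, the exponent measure satisfies $\Lambda(vB)=\Lambda(B)/v$ for $v>0$, and $\Lambda(\pm z_j>v)=1/(2v)$. In particular the tail dependence coefficients

$$\lambda_j^\pm=\lim_{N\to\infty}\mathbb P\big(|X_{1,j}|>b_{N,j}\,\big|\,\pm X_{1,1}>b_N\big)=2\Lambda(\pm z_1>1,\ |z_j|>1)$$

exist for $j\ge2$. In (A2), $\kappa$ is typically the distance from the real axis to the nearest zero or branch point of $\Phi_{\psi_1}$.

There are two competing rates,

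$$\rho_N=N^{-(2s-1)/(4t)},\qquad q_N=b_N^\alpha e^{-\kappa b_N}\sim C N^{-\kappa/a}(\log N)^{\alpha-\kappa\delta/a}.$$

If $K_1=0$ we set $q_N=0$ and $p_\pm=0$. Put $r_N=\max(\rho_N,q_N)$ and $\rho=\lim\rho_N/r_N$. Every subsequence contains a further one along which

$$(q_N/r_N)\,p_\pm(b_N+\cdot)\to\bar p_\pm \tag{3.1}$$

uniformly, where $\bar p_\pm$ are trigonometric polynomials. If $p_+$ and $p_-$ are constant, the whole sequence converges. We have $\bar p_\pm\ne0$ if and only if $p_\pm\ne0$ and $q_N/\rho_N\not\to0$, and in that case $\kappa<a/2$.

To describe the limit experiment, introduce the weights

$$W_j(w)=\frac{(1+w^2)^{s_j}}{L_j^2|\Phi_{\psi_j}(w)|^2},\qquad W_\infty(w)=\frac{|w|^{2t}}{L_1^2|c_\psi|^2}.$$

Let $\mathcal G_j$ be the Sobolev space $H^{t_j}(\mathbb R)$ with norm $\|v\|_j^2=\frac1{2\pi}\int W_j|\Phi_v|^2$. The constraint on $\theta_j$ then reads $\|g_j\|_j\le1$. Let $\mathcal L$ be the completion of $H^t(\mathbb R)$ in the norm $\|v\|_{\mathcal L}^2=\frac1{2\pi}\int W_\infty|\Phi_v|^2$.

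The parameter of the limit experiment is $\gamma=(\phi,\gamma_1^\pm,\dots,\gamma_d^\pm)$, with

$$\phi\in H^t(\mathbb R),\qquad\gamma_j^\pm\in\mathcal G_j\cap L^2(e^{-a_ju}du), \tag{3.2}$$

subject to

$$\|\phi\|_{\mathcal L}^2+\|\gamma_1^+\|_1^2+\|\gamma_1^-\|_1^2\le1,\qquad\|\gamma_j^+\|_j^2+\|\gamma_j^-\|_j^2\le1\quad(j\ge2).$$

Let $\{\mathbf Z_k\}$ be a Poisson process with intensity $\Lambda$, and let $B$ be a two-sided Brownian motion. One observes

$$dY(u)=\sqrt{f_1(x)}\,\phi(u)\,du+\sigma\,dB(u),\qquad Y_k=m_\gamma(\mathbf Z_k)+\varepsilon_k\quad(k\ge1),$$

with independent noise terms, where

$$m_\gamma(\mathbf z)=\sum_{j:\,z_j\neq0}\gamma_j^{\operatorname{sign}z_j}\big(a_j^{-1}\log|z_j|\big).$$

With $c(w)=c_\psi$ for $w>0$ and $c(w)=\overline{c_\psi}$ for $w<0$, the target is

$$\ell(\gamma)=\frac\rho{2\pi}\int\frac{|w|^\beta}{c(w)}\Phi_\phi(w)\,dw+\sum_\pm\int e^{-\kappa u}\bar p_\pm(u)\gamma_1^\pm(u)\,du .$$

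Denote by $\mathcal R$ the minimax risk for $\ell(\gamma)$, given $\{\mathbf Z_k\}$. Let $\mathcal R^{or}$ be the same risk when $\gamma_j^\pm=0$ for all $j\ge2$. The symbol $\Rightarrow$ stands for convergence in distribution.

**Theorem 3.2** *If (A1)–(A5) hold, then along every sequence satisfying (3.1)*

$$r_N^{-2}(R_N,R_N^{or})\Rightarrow(\mathcal R,\mathcal R^{or}),$$

*and $0<\mathcal R^{or}\le\mathcal R<\infty$ almost surely.*

Thus the two risks always have the same order. Our main result decides when they are asymptotically equal.

**Theorem 3.3** *If (A1)–(A5) hold, the oracle property holds if and only if at least one of the following conditions is satisfied:*

*(i) $q_N/\rho_N\to0$;*

*(ii) $\lambda_2^\pm=\dots=\lambda_d^\pm=0$ for each sign with $p_\pm\ne0$.*

*If both conditions fail, then $\mathcal R>\mathcal R^{or}$ almost surely. Consequently, for every $\epsilon>0$ there is an $\eta>0$ such that*

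$$\liminf_{N\to\infty}\mathbb P\big(R_N\ge(1+\eta)R_N^{or}\big)\ge1-\epsilon .$$

**Remark 3.4**

(a) If $K_1\neq0$, condition (i) holds when $\kappa/a>(2s-1)/(4s+4\beta)$ and fails under the reverse inequality. Hence for $\kappa<a/2$ it is the *smooth* signals for which the oracle property can fail.

(b) Condition (i) always holds if $K$ has compact support. This covers direct regression and the product Laplace kernel used in the simulations of Bissantz et al. (2013).

(c) The proof of Bissantz et al. (2013) assumes that $f_{j|1}(\cdot\mid y)$ is bounded by an integrable function not depending on $y$. This forces $\lambda_j^\pm=0$. So does compactness of the conditional expectation operator, and hence the Hilbert–Schmidt condition in Wahl (2014), because normalized indicators of tail events converge weakly to zero. These conditions therefore exclude the designs for which the property fails.

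(d) The results concern the risk given the design. We make no claim about the minimax risk in which the design is averaged before the supremum is taken.

## 4 Examples

**A design with a common factor.** Let

$$X_{1,j}=V_0+V_j\qquad(j=1,\dots,d), \tag{4.1}$$

where the $V_j$ are independent centred Laplace variables, $V_0$ with rate $a_0$ and the others with rate $a_*$. The correlation of two predictors is $\varrho=a_*^2/(a_0^2+a_*^2)$. Assumption (A3) holds with $a_j=\min(a_0,a_*)$, with $\delta_j=1$ if $a_0=a_*$ and $\delta_j=0$ otherwise.

For (A4), note that the variables $v_j(X_{1,j})$ are independent given $V_0$. Inequality (5.8) below gives

$$\operatorname{Var}\sum_jv_j(X_{1,j})\ge\sum_j\mathbb E\operatorname{Var}\big(v_j(X_{1,j})\mid V_0\big)\ge\frac{\sum_j\operatorname{Var}v_j(X_{1,j})}{1+4a_*^2/a_0^2}.$$

Here we used that $V_0$ has Poincaré constant $4/a_0^2$ [see Bobkov and Ledoux (1997)] and $V_j$ has Fisher information $a_*^2$.

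If $\varrho>1/2$, that is $a_*>a_0$, then $m=\mathbb Ee^{a_0V_1}<\infty$. Conditioning on $V_1,\dots,V_d$ and using dominated convergence gives (A5). The measure $\Lambda$ is the sum over both signs of the images of $\frac{a_0}{2m}e^{-a_0u}du\otimes\mathbb P$ under the maps $\pm(e^{a_0(u+V_j)})_j$. Therefore $\lambda_j^\pm=\mathbb Ee^{a_0\min(V_1,V_j)}/m>0$.

If $\varrho\le1/2$, then for $j\geq 2$ and every $M>0$

$$\mathbb P(|X_{1,1}|>b_N,|X_{1,j}|>b_N)\le\mathbb P(|V_0|>b_N-M)+e^{-a_*M}/N .$$

The first term is $o(1/N)$. Hence (A5) holds with $\Lambda$ concentrated on the axes, and $\lambda_j^\pm=0$.

**Isotropic Laplace blur.** Let $\psi(\mathbf y)\propto e^{-\nu\|\mathbf y\|}$ on $\mathbb R^d$. Then $\Phi_{\psi_j}(w)=(1+w^2/\nu^2)^{-(d+1)/2}$, and $\beta=d+1$. For odd $d$, convolution with $K$ is a differential operator. For even $d$, away from the origin $K(y)$ is a nonzero multiple of $|y|^{-(d+2)/2}\mathsf K_{(d+2)/2}(\nu|y|)$, where $\mathsf K$ is the modified Bessel function. So (A2) holds with $\kappa=\nu$, $\alpha=-(d+3)/2$ and nonzero constants $p_\pm$. Theorem 3.3 gives the following result.

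**Corollary 4.1** *For isotropic Laplace blur, the design (4.1) and $s_1,\dots,s_d>1/2$, the oracle property fails if and only if*

$$d\text{ is even},\qquad\varrho>\frac12\qquad\text{and}\qquad\frac\nu{a_0}<\frac{2s-1}{4(s+d+1)} .$$

In this case the loss can be arbitrarily large. Let $a_*\to\infty$ with $a_0$ fixed, which does not change the law of $\mathcal R^{or}$. Take $\gamma_1^+=-\gamma_2^+=\zeta\in C_c^\infty$ and all other entries zero. Then $\mathbb E\sum_km_\gamma(\mathbf Z_k)^2\to0$, and the two-point prior on $\pm\gamma$ gives $\mathcal R\ge(1-o_P(1))\ell(\gamma)^2$. Translating $\zeta$ to the left makes $|\ell(\gamma)|$ as large as we wish. Hence $\mathcal R/\mathcal R^{or}\to\infty$ in probability.

**A narrow blur.** The phenomenon does not require a wide convolution function. For $0<\epsilon<1$ consider the bimodal density $\psi_1(y)=\frac{\nu^2}2(|y|+\epsilon y)e^{-\nu|y|}$, for which

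$$\Phi_{\psi_1}(\nu w)=\frac{1-w^2+2i\epsilon w}{(1+w^2)^2}.$$

The numerator vanishes at $i\epsilon\pm\sqrt{1-\epsilon^2}$. Partial fractions give (A2) with $\alpha=0$, $\kappa=\epsilon\nu$, an oscillating $p_+$ and $p_-=0$. However large $\nu$ is, condition (i) fails for small $\epsilon$.

## 5 Appendix: Proofs

After rescaling we may assume $\sigma=1$. The letter $C$ denotes a generic constant, and $\rightharpoonup$ denotes weak convergence in a Hilbert space.

### 5.1 Convergence of minimax risks

A *problem* consists of

- a separable Hilbert space $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_d$, with projections $P_j$;
- a closed operator $D$, with dense domain $\mathcal D\subset\mathcal H$ and values in a separable Hilbert space;
- a linear functional $\ell$ on $\mathcal D$ which is continuous for the norm $\|\gamma\|_*^2=\|\gamma\|^2+|D\gamma|^2$.

One observes $Y=D\gamma+\xi$, where $\xi$ is standard white noise. Let $\mathcal R$ be the minimax risk for $\ell(\gamma)$ over $\mathcal B=\{\gamma\in\mathcal D:\max_j\|P_j\gamma\|\le1\}$. By convexity, randomization does not reduce it. We use three standard facts.

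**(F1)** By the Riesz theorem, $\ell(\gamma)=\langle v,\gamma\rangle+\langle Dv,D\gamma\rangle$ for some $v\in\mathcal D$. The estimator $\langle Dv,Y\rangle$ has error $\langle Dv,\xi\rangle-\langle v,\gamma\rangle$. Its risk on $\mathcal B$ is at most $(d+1)\|v\|_*^2$.

**(F2)** For $\tau\ge1$, the minimax risk over $\tau\mathcal B$ is at most $\tau^2\mathcal R$. To see this, divide $Y$ by $\tau$ and add noise.

**(F3)** For a finite-dimensional $\mathcal V\subset\mathcal D$, the minimax risk over $\mathcal B\cap\mathcal V$ is the supremum of the Bayes risks of finitely supported priors [see Le Cam (1986), Ch. 2]. For fixed weights on points $\gamma^1,\dots,\gamma^n$, the Bayes risk is continuous in the numbers $\langle D\gamma^i,D\gamma^k\rangle$ and $\ell(\gamma^i)$.

The conditions of the next lemma are a version of Mosco convergence [see Mosco (1994), Kuwae and Shioya (2003)].

**Lemma 5.1** *Let $(\mathcal H^N,D_N,\ell_N)$ and $(\mathcal H,D,\ell)$ be problems with minimax risks $\mathcal R_N$ and $\mathcal R$. Let $J_N:\mathcal H^N\to\mathcal H$ be uniformly bounded linear maps. Assume the following, also along subsequences.*

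*(C1) If $\|g_N\|$ is bounded and $J_Ng_N\rightharpoonup\gamma$, then $\|P_j\gamma\|\le\liminf\|P_jg_N\|$ for all $j$.*

*(C2) If moreover $|D_Ng_N|$ is bounded, then $\gamma\in\mathcal D$, $|D\gamma|\le\liminf|D_Ng_N|$ and $\ell_N(g_N)\to\ell(\gamma)$.*

*(C3) There are a $\|\cdot\|_*$-dense subspace $\mathcal C\subset\mathcal D$ and linear maps $I_N$ on $\mathcal C$ such that $\|P_jI_N\zeta\|\to\|P_j\zeta\|$, $|D_NI_N\zeta|\to|D\zeta|$ and $\ell_N(I_N\zeta)\to\ell(\zeta)$.*

*Then $\mathcal R_N\to\mathcal R$. Furthermore, $\mathcal R$ equals the supremum $\mathcal R_0$ of the Bayes risks of finitely supported priors on $\mathcal B$.*

**Proof.** Approximate the support of a finite prior by points of $\mathcal C$ with $\max_j\|P_j\zeta\|<1$, and apply $I_N$. Then (C3) and (F3) give $\liminf\mathcal R_N\ge\mathcal R_0$. It remains to prove $\limsup\mathcal R_N\le\mathcal R_0$, because this bound, applied to the constant sequence, also gives $\mathcal R=\mathcal R_0$.

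Fix $\eta>0$. Round the positive spectrum of $S=D^*D$ up to integer powers of $1+\eta$. The resulting operator satisfies $S\le\tilde S\le(1+\eta)S$ and has an orthonormal eigenbasis. Let $\Pi_n$ project onto the first $n$ eigenvectors. These projections are also orthogonal for the form of $1+\tilde S$, and they converge strongly to the identity in its norm. Hence, for all large $n$, the operator $A=\Pi_n$ satisfies

$$|DA\gamma|^2\le(1+\eta)|D\gamma|^2,\qquad|\ell(\gamma-A\gamma)|\le\eta\|\gamma\|_*. \tag{5.1}$$

The commutators $\Pi_nP_j-P_j\Pi_n$ are bounded and tend strongly to zero. They therefore tend weakly to zero in the Banach space of compact operators. By Mazur's theorem, some finite convex combination $A$ of these $\Pi_n$ satisfies $\|AP_j-P_jA\|\le\eta$ for all $j$; this device is due to Arveson (1977). The operator $A$ is a contraction, satisfies (5.1), and has a finite-dimensional range $\mathcal V\subset\mathcal D$.

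Put $A_N=AJ_N$ and $\tau=1+(d+2)\eta$, and let $0<\eta'\le\eta$. For large $N$, $A_N$ maps the parameter set $\mathcal B_N$ into $\tau\mathcal B$, and for all $g$ in the domain of $D_N$

$$|DA_Ng|^2\le(1+\eta)|D_Ng|^2+\eta'\|g\|_*^2,\qquad|\ell_N(g)-\ell(A_Ng)|\le2\eta\|g\|_*. \tag{5.2}$$

Indeed, take a sequence violating one of these three claims, normalized by $\|g_N\|_*=1$ in the case of (5.2). Along a subsequence $J_Ng_N\rightharpoonup\gamma$, so that $A_Ng_N\to A\gamma$ in $\mathcal V$. This contradicts (C1) and the commutator bound, or (C2) and (5.1).

By (5.2), $\gamma=A_Ng/\tau$ satisfies $|D\gamma|^2\le|D_Ng|^2+\eta'\|g\|^2$. Hence

$$D\gamma=Q D_Ng+\sqrt{\eta'}\,Q'g$$

for two contractions $Q,Q'$ with values in $D\mathcal V$. Let $\xi'$ be independent white noise and set $Y'=QY+(1-QQ^*)^{1/2}\xi'$. For $g\in\mathcal B_N$, the law of $Y'$ is within $\sqrt{\eta'(d+1)}$ in total variation of the law of the observation in $D\mathcal V$ under $\gamma\in\mathcal B\cap\mathcal V$.

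By (F3) there is a bounded estimator with risk at most $\mathcal R_0+\eta$ on $\mathcal B\cap\mathcal V$. Apply it to $Y'$. Since its bound does not depend on $\eta'$, its risk is at most $\mathcal R_0+2\eta$ for small $\eta'$. Finally, $\ell_N(g)=\tau\ell(\gamma)+(\ell_N-\ell\circ A_N)(g)$, and we estimate the last term by (F1). This gives

$$\limsup\sqrt{\mathcal R_N}\le\tau\sqrt{\mathcal R_0+2\eta}+2\eta\sqrt{d+1}.$$

Let $\eta\to0$. ∎

The representation by finite priors also shows that all our conditional risks are measurable.

### 5.2 Proof of Theorem 3.2

Take $\mathcal H^N=\mathbb R\oplus\mathcal G_1\oplus\dots\oplus\mathcal G_d$, with norm $|g_0|/L_0$ on the first summand, where $g_0=\theta_0$. Put

$$m_g(\mathbf y)=g_0+\sum_jg_j(y_j),\qquad D_Ng=(m_g(\mathbf X_k))_{k\le N},\qquad\ell_N=T/r_N.$$

For the limit take $\mathcal H_0=\{0\}$, $\mathcal H_1=\mathcal L\oplus\mathcal G_1^2$ and $\mathcal H_j=\mathcal G_j^2$ for $j\ge2$. The domain $\mathcal D$ is given by (3.2), and

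$$D\gamma=\big(\sqrt{f_1(x)}\,\phi,\ (m_\gamma(\mathbf Z_k))_k\big).$$

We first compare the design with its distribution and then verify (C1)–(C3).

***Bounds for the design.*** Write $\mu_j=\mathbb Eg_j(X_{1,j})$, $\bar g_j=g_j-\mu_j$ and $[g]_N^2=\|g\|^2+N\mathbb Em_g(\mathbf X_1)^2$. By (A3), $Nf_j(\pm(b_{N,j}+u))\to\frac{a_j}2e^{-a_ju}$ locally uniformly, and

$$Nf_j(y)\ge C^{-1}(1+b_{N,j}-|y|)^{-|\delta_j|}e^{a_j(b_{N,j}-|y|)}\qquad(|y|\le b_{N,j}). \tag{5.3}$$

If $[g]_N\le1$, then $|\mathbb Em_g|\le N^{-1/2}$ and

$$\int\bar g_j^2Nf_j\le C,\qquad\bar g_j(y)^2\le C(Nf_j(y))^{-1+1/(2t_j)},\qquad|g_0|+\sum_j|\mu_j|\le\frac C{\sqrt{\log N}}. \tag{5.4}$$

The first bound follows from (A4). For the second, multiply $\bar g_j$ by a smooth cutoff around $y$. Then use that $f_j$ varies by a bounded factor on unit intervals, together with $\|v\|_\infty^2\le C\|v\|_{L^2}^{2-1/t_j}\|v\|_{H^{t_j}}^{1/t_j}$. For the third, note that both $g_j$ and $\bar g_j$ are bounded in $L^2[-b_{N,j},b_{N,j}]$, and that $g_0=\mathbb Em_g-\sum_j\mu_j$.

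Let $G_M=\{\mathbf y:|y_j|\le b_{N,j}-M\text{ for all }j\}$ and

$$\Delta_N(M)=\sup_{[g]_N\le1}\Big|\sum_k(m_g^21_{G_M})(\mathbf X_k)-N\mathbb E(m_g^21_{G_M})(\mathbf X_1)\Big|.$$

This is the norm of a centred sum of i.i.d. rank-one operators on $(\mathcal H^N,[\cdot]_N)$. Bound it by the Hilbert–Schmidt norm and use (5.3), (5.4) and $t_j>1$. We obtain

$$\begin{aligned}\mathbb E\Delta_N(M)^2&\le N\mathbb E\Big[1_{G_M}(\mathbf X_1)\sup_{[g]_N\le1}m_g(\mathbf X_1)^4\Big]\\&\le\frac CN+C\sum_j\int_{|y|\le b_{N,j}-M}(Nf_j(y))^{-1+1/t_j}dy\le\frac CN+Ce^{-M/C}.\end{aligned}$$

Thus $\Delta_N(M)\le1/2$ with high probability for a large fixed $M$. The expected number of design points outside $G_M$ is bounded in $N$, and $|m_g|\le C\|g\|$. Consequently

$$C_N^{-1}[g]_N\le\|g\|_*\le C_N[g]_N\quad\text{for all }g,\qquad C_N=O_P(1). \tag{5.5}$$

Put $h=N^{-1/(2t)}$ and $M_N=\min_jb_{N,j}/2$. The following limits hold in probability:

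- $\Delta_N(M_N)\to0$;
- $(Nh)^{-1}\sum_k\delta_{(X_{k,1}-x)/h}$ tends vaguely to $f_1(x)$ times Lebesgue measure;
- $r_N^{-1}\sup_{\|g_1\|_1\le1}|N^{-1}\sum_k\bar g_1(X_{k,1})|\to0$.

For the last one, the supremum is the norm of a mean of bounded centred i.i.d. vectors in a Hilbert space. It is therefore $O_P(N^{-1/2})=o_P(\rho_N)$.

By (A5), $\sum_k\delta_{\mathbf Z_k^{(N)}}\Rightarrow\sum_k\delta_{\mathbf Z_k}$ [see Resnick (2007), Ch. 6]. We pass to a subsequence and use Skorohod's representation [see Kallenberg (2002), Corollary 6.12]. We may then assume that all these limits hold almost surely and that $C_N$ is almost surely bounded. Fix such a realization.

***Proof of (C1).*** Define

$$J_Ng=\Big((Nh)^{1/2}g_1(x+h\,\cdot),\ \big(g_j(\pm(b_{N,j}+\cdot))\big)_{j,\pm}\Big).$$

The first entry is the usual renormalization [see Donoho and Low (1992)]. Its Fourier weight for the norm $\|g_1\|_1$ is $W_h(w)=h^{2t}W_1(w/h)$. This weight is of order $(h^2+w^2)^t$ and tends to $W_\infty$. Hence the maps $J_N$ are uniformly bounded.

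Let $\mathcal C$ consist of the parameters $\zeta=(\zeta_0,\zeta_j^\pm)$ with entries in $C_c^\infty$. Define $I_N\zeta=g$ by $g_0=0$ and

$$g_j(y)=\zeta_j^+(y-b_{N,j})+\zeta_j^-(-y-b_{N,j})+1_{\{j=1\}}(Nh)^{-1/2}\zeta_0\big((y-x)/h\big).$$

The three summands are asymptotically orthogonal. For the first two this is the Riemann–Lebesgue lemma. The third tends to zero in $L^2$, while $W_1\Phi_{\zeta_1^\pm}\in L^2$. Together with dominated convergence this gives $\|P_jI_N\zeta\|\to\|P_j\zeta\|$.

Since $\int(W_h-W_\infty)^2W_h^{-1}|\Phi_{\zeta_0}|^2\to0$, we also have

$$\langle P_jg_N,I_N\zeta\rangle-\langle P_jJ_Ng_N,\zeta\rangle\to0$$

for every bounded sequence $g_N$. The Cauchy–Schwarz inequality and the density of $\mathcal C$ now give (C1).

We will also use the following observation.

(∗) *A sequence of functions which is bounded in $\mathcal L$ and constant on intervals exhausting $\mathbb R$ tends weakly to zero in $\mathcal L$.*

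Indeed, for an integer $n>t$ the functionals $v\mapsto\int v\,\omega^{(n)}$, $\omega\in C_c^\infty$, are continuous on $\mathcal L$ and separate points. In particular, (∗) yields $J_NI_N\zeta\rightharpoonup\zeta$.

***Proof of (C2).*** Let $g=g_N$ be bounded in $\|\cdot\|_*$, with $J_Ng\rightharpoonup\gamma$. By (5.5), the bounds (5.4) apply up to a constant. Weak convergence in $H^{t_j}$ implies locally uniform convergence, so $\bar g_j(\pm(b_{N,j}+\cdot))\to\gamma_j^\pm$ locally uniformly. Fatou's lemma gives $\gamma_j^\pm\in L^2(e^{-a_ju}du)$.

Choose $\chi\in C_c^\infty$ equal to one near $x$ and near $x-\operatorname{supp}K_0$. Put $\phi_N=(Nh)^{1/2}(\chi\bar g_1)(x+h\,\cdot)$. By (5.4) this sequence is bounded in $H^t$, and by (∗) its weak limit is $\phi$. Thus $\gamma\in\mathcal D$.

*The extreme observations.* Each Poisson point $\mathbf Z_k$ is the limit of standardized design points, which we label by the same index $k$. If $Z_{k,j}\ne0$, then $\bar g_j(X_{k,j})$ converges to the $j$th summand of $m_\gamma(\mathbf Z_k)$. If $Z_{k,j}=0$, then $b_{N,j}-|X_{k,j}|\to\infty$, and $\bar g_j(X_{k,j})\to0$ by (5.3) and (5.4). Hence $m_g(\mathbf X_k)\to m_\gamma(\mathbf Z_k)$. Each of these design points eventually lies outside $G=G_{M_N}$.

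*The observations in $G$.* For $\omega\in C_c^\infty$ put $\omega_N=(Nh)^{-1/2}\omega((X_{1,1}-x)/h)$. The $L^1$-continuity in (A3) and dominated convergence show that

$$N\mathbb E[\omega_N^2v_N(X_{1,j})]\to0\qquad(j\ge2) \tag{5.6}$$

whenever $0\le v_N\le1$ and $v_N\to0$ almost everywhere. Taking indicators for $v_N$ gives $N\mathbb E[\omega_N^21_{G^c}]\to0$. Next take $v_N(z)=\mathbb P(\omega_N\ne0\mid X_{1,j}=z)$. The conditional Cauchy–Schwarz inequality gives $N\mathbb E[\mathbb E(\omega_N\mid X_{1,j})^2]\to0$, and hence $N\mathbb E[\bar g_j\omega_N]\to0$ for $j\ge2$. Moreover,

$$N\,\mathbb Em_g\,\mathbb E\omega_N=O(h^{1/2}),\qquad N\mathbb E[\bar g_1\omega_N]\to f_1(x)\int\phi\omega,\qquad N\mathbb E\omega_N^2\to f_1(x)\int\omega^2 .$$

Using $m_g^21_G\ge2m_g\omega_N1_G-\omega_N^2$ and $\Delta_N(M_N)\to0$, we obtain

$$\liminf\sum_k(m_g^21_G)(\mathbf X_k)\ge f_1(x)\int(2\phi\omega-\omega^2).$$

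Take the supremum over $\omega$ and add finitely many extreme observations at a time. This proves $|D\gamma|\le\liminf|D_Ng|$.

*The functional.* Since $K*1=1$, we have $T=(K*\bar g_1)(x)+o(r_N)$. Moreover,

$$(K*\bar g_1)(x)=\frac{\rho_N}{2\pi}\int\frac{h^\beta\,\Phi_{\phi_N}(w)}{\Phi_{\psi_1}(w/h)}dw+\int K_1(x-y)(1-\chi(y))\bar g_1(y)\,dy. \tag{5.7}$$

Because $s>1/2$, the functions $h^\beta/\Phi_{\psi_1}(w/h)$ converge to $|w|^\beta/c(w)$ in $L^2((1+w^2)^{-t}dw)$. So the first term of (5.7), divided by $r_N$, converges to the first term of $\ell(\gamma)$.

For the second term suppose first that $\kappa<a/2$.

- By the Cauchy–Schwarz inequality, (5.3) and (5.4), the region $|y|\le b_N-M$ contributes at most
$$C\Big(\int_{|y|\le b_N-M}\frac{K_1(x-y)^2}{Nf_1(y)}dy\Big)^{1/2}\le Cq_Ne^{-M/C}.$$
- The region $|y|\ge b_N+M$ obeys the same final bound, because $\bar g_1$ is bounded.
- The remaining part, divided by $r_N$, converges to $\sum_\pm\int_{-M}^Me^{-\kappa u}\bar p_\pm\gamma_1^\pm\,du$.

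Now let $M\to\infty$. If $\kappa\ge a/2$, the first two estimates with $M=0$ show that the second term of (5.7) is $O(N^{-1/2}(\log N)^C)=o(\rho_N)$, and in this case $\bar p_\pm=0$. If $K_1=0$, the term is absent. In all cases $\ell_N(g)\to\ell(\gamma)$.

***Proof of (C3).*** The convergence of the point process and of the local empirical measure gives $|D_NI_N\zeta|\to|D\zeta|$. The cross term vanishes, since it involves boundedly many points and $(Nh)^{-1/2}\to0$. The convergence of $\ell_N(I_N\zeta)$ follows from the previous step and $J_NI_N\zeta\rightharpoonup\zeta$.

It remains to check that the limit is a problem in the sense of Section 5.1 and that $\mathcal C$ is dense. The space $\mathcal D$ is complete for the norm

$$[\gamma]^2=\|\gamma\|^2+\|\phi\|_{L^2}^2+\sum_{j,\pm}\int\gamma_j^\pm(u)^2e^{-a_ju}du.$$

The functional $\ell$ is continuous for this norm, and $\mathcal C$ is dense by truncation and mollification.

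For $g=I_N\zeta$ we have $N\mu_j^2\to0$ and

$$N\mathbb Eg_j(X_{1,j})^2\to\frac{a_j}2\sum_\pm\int\zeta_j^\pm(u)^2e^{-a_ju}du+1_{\{j=1\}}f_1(x)\|\zeta_0\|_{L^2}^2.$$

By (A4), $[I_N\zeta]_N$ is thus asymptotically comparable to $[\zeta]$, with constants independent of $\zeta$. Passing to the limit in (5.5) shows that $\|\cdot\|_*$ and $[\cdot]$ are equivalent on $\mathcal C$. Convergence in $[\cdot]$ implies convergence of every $m_\gamma(\mathbf Z_k)$, so the equivalence extends to $\mathcal D$. Hence $D$ is closed, and (C3) holds.

The maps $I_N$ and $J_N$ respect the blocks, so (C1)–(C3) also hold for the oracle problems. Lemma 5.1 gives the asserted convergence. Finally, $\mathcal R<\infty$ by (F1), and $\mathcal R^{or}>0$ by a two-point prior, since $\ell\ne0$. ∎

### 5.3 Proof of Theorem 3.3

We begin with an inequality which, for Gaussian $U$, can be found in Klartag and Ordentlich (2024). Let $V$ have Poincaré constant $C_V$, and let $U$ be independent of $V$ with finite Fisher information $I$. Then, for square integrable $F$,

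$$\mathbb E\operatorname{Var}(F(V+U)\mid V)\ge\frac{\operatorname{Var}F(V+U)}{1+C_VI},\qquad\mathbb E\operatorname{Var}(F(V)\mid V+U)\ge\frac{\operatorname{Var}F(V)}{1+C_VI}. \tag{5.8}$$

Indeed, for bounded $F$ the derivative of $v\mapsto\mathbb EF(v+U)$ is, up to sign, the covariance of $F(v+U)$ with the score of $U$. Its square is at most $I\operatorname{Var}F(v+U)$. The Poincaré inequality and approximation give the first bound. The second follows because maximal correlation is symmetric.

Call a Poisson point *joint* if $Z_{k,1}\ne0$ and $Z_{k,j}\ne0$ for some $j\ge2$. By homogeneity,

$$\Lambda\big(\pm z_1>v,\ (z_2,\dots,z_d)\ne0\big)=\lambda^\pm/(2v)$$

for constants $\lambda^\pm\in[0,1]$. Again by homogeneity, $\lambda^\pm>0$ if and only if $\lambda_j^\pm>0$ for some $j$. Given the nonzero first coordinates, the points are joint independently, with probability $\lambda^\pm$ according to the sign of $Z_{k,1}$.

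By Theorem 3.2 and a subsequence argument, it suffices to prove that $\mathcal R=\mathcal R^{or}$ almost surely under (i) or (ii), and that $\mathcal R>\mathcal R^{or}$ almost surely otherwise.

***Equality.*** Under (i) or (ii), no point is joint on a side with $\bar p_\pm\ne0$. Let $\mathcal R'$ be the oracle risk when $\gamma_1^\pm=0$ on the sides with $\bar p_\pm=0$. Setting these entries to zero preserves $\ell$ and the constraints. An estimator for this smaller problem needs only the white noise observation and the points on the remaining sides. These observations do not involve $\gamma_2^\pm,\dots,\gamma_d^\pm$. Hence $\mathcal R\le\mathcal R'\le\mathcal R^{or}\le\mathcal R$.

***Strict inequality.*** Suppose, say, that $\bar p_+\ne0$ and $\lambda^+>0$. Condition on the nonzero first coordinates of the points, which determine the oracle problem. By Lemma 5.1 this problem has finitely supported priors $\pi_n$ whose Bayes risks tend to $\mathcal R^{or}$. Let

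$$e_n=\mathbb E[\ell(\gamma)\mid Y]-\ell(\gamma),\qquad\gamma\sim\pi_n.$$

If $e$ is the error of the estimator in (F1), then $e_n=e-\mathbb E[e\mid Y]$. So $e_n$ is bounded in $L^4$.

Let $\xi_k$ be the noise at the $k$th point and $\xi_{-k}$ all the remaining noise. Along a subsequence the limits

$$i_k=\lim_n\mathbb E\operatorname{Var}(e_n\mid\gamma,\xi_{-k})$$

exist for all $k$. Call a point *essential* if $i_k>0$. We prove two claims.

(a) If some essential point is joint, then $\mathcal R>\mathcal R^{or}$.

(b) Infinitely many points with $Z_{k,1}>0$ are essential.

The essential points were chosen using the first coordinates only. By (b) and $\lambda^+>0$, almost surely one of them is joint, and (a) completes the proof.

***Proof of (a).*** Let $k$ be essential, with $Z_{k,j}\ne0$ for some $j\ge2$. The nonzero $j$th coordinates of the points are distinct and have no accumulation point in $\mathbb R\setminus\{0\}$. A small multiple of a smooth bump in the $j$th component therefore changes the $k$th observation only. Randomize its amplitude, independently of $\gamma\sim\pi_n$.

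The data $Y'$ are then the oracle data $Y$ with a variable $U$ added to $Y_k$. We can choose $U$ to be bounded and to have finite Fisher information $I$. The Bayes risk of this prior is

$$\begin{aligned}\mathbb Ee_n^2+\mathbb E\operatorname{Var}\big(\mathbb E[\ell(\gamma)\mid Y]\,\big|\,Y'\big)&\ge\mathbb Ee_n^2+\mathbb E\operatorname{Var}(e_n\mid\gamma,\xi_{-k},\xi_k+U)\\&\ge\mathbb Ee_n^2+\frac{\mathbb E\operatorname{Var}(e_n\mid\gamma,\xi_{-k})}{1+I},\end{aligned}$$

where the last step is (5.8) with $V=\xi_k$ and $C_V=1$. Thus $\mathcal R\ge\mathcal R^{or}+i_k/(1+I)$.

***Proof of (b).*** Suppose the claim is false. Then for some $M$ no essential point has $0<Z_{k,1}<e^{-aM}$. Let $\mathcal Z$ be the space of parameters whose only nonzero entry is $\gamma_1^+\in C_c^\infty(-\infty,-M)$.

The functional $\ell$ is unbounded on the $\|\cdot\|$-unit ball of $\mathcal Z$. Indeed, translating a suitable function by $v$ to the left preserves its norm and gives the value $e^{\kappa v}p(v)$, where $p$ is a nonzero trigonometric polynomial.

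Fix a finite-dimensional subspace $\mathcal Z_0\subset\mathcal Z$. Let $\zeta=\zeta(\gamma)\in\mathcal Z_0$ satisfy $\|\zeta\|\le1$ and $|\langle\gamma,\zeta\rangle|\le\eta$. We show that, for all $\eta$ below a bound depending only on $\mathcal Z_0$,

$$\limsup_n\mathbb E_{\pi_n}\ell(\zeta)^2\le3\mathcal R^{or}+1. \tag{5.9}$$

Consider the prior $\gamma+\eta U\zeta$, where $U$ is an independent random sign. Its squared norm is at most $1+3\eta^2$. By (F2), its Bayes risk is at most $(1+3\eta^2)\mathcal R^{or}$.

The joint law of $(\gamma,U,Y)$ has density $Q_0+UQ_1$ with respect to the unperturbed law, where

$$Q_0=e^{-\eta^2|D\zeta|^2/2}\cosh(\eta\langle D\zeta,\xi\rangle),\qquad Q_1=e^{-\eta^2|D\zeta|^2/2}\sinh(\eta\langle D\zeta,\xi\rangle).$$

For small $\eta$ we have $Q_0\ge1/2$, $\|Q_0-1\|_{L^4}\le C\eta^2$ and $\|Q_1\|_{L^4}\le C\eta$. Write an arbitrary estimator with finite risk as the unperturbed Bayes estimator plus $\varphi(Y)$. Average over $U$ and use $\mathbb E[\varphi e_n]=0$. The risk equals

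$$\mathbb E[Q_0e_n^2]-2\eta\,\mathbb E[Q_1\ell(\zeta)e_n]+\eta^2\mathbb E\ell(\zeta)^2+\mathbb E\Big[Q_0\varphi^2+2\varphi\big((Q_0-1)e_n-\eta Q_1\ell(\zeta)\big)\Big].$$

By the Cauchy–Schwarz inequality, the last expectation is at least $-C\eta^4$, uniformly in $\varphi$ and $n$.

Only a finite set $\mathcal F$ of points is affected by $\mathcal Z_0$, and none of them is essential. Put $\tilde e_n=\mathbb E[e_n\mid\gamma,\xi_{-\mathcal F}]$. The Efron–Stein inequality gives $\|e_n-\tilde e_n\|_{L^2}\to0$. Given $\gamma$, the variables $Q_0$ and $Q_1$ are independent of $\tilde e_n$ and have means $1$ and $0$. With the $L^4$ bounds, it follows that the first term tends to $\mathcal R^{or}$ and the second to zero. Therefore

$$\mathcal R^{or}+\eta^2\limsup_n\mathbb E\ell(\zeta)^2-C\eta^4\le(1+3\eta^2)\mathcal R^{or},$$

which proves (5.9).

Now choose a unit vector $\zeta_1\in\mathcal Z$ with $\ell(\zeta_1)^2\ge3(3\mathcal R^{or}+1)$. Let $\eta_1$ be admissible in (5.9) for its span, and put $E=\{\gamma:|\langle\gamma,\zeta_1\rangle|\le\eta_1\}$. The choice $\zeta=\zeta_11_E$ gives $\limsup\pi_n(E)\le1/3$.

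Next take another unit vector $\zeta_2\in\mathcal Z$, and set

$$\zeta=\frac{1_{E^c}}{1+1/\eta_1}\Big(\zeta_2-\frac{\langle\gamma,\zeta_2\rangle}{\langle\gamma,\zeta_1\rangle}\zeta_1\Big).$$

This vector is orthogonal to $\gamma$ and has norm at most one, so (5.9) applies for every small $\eta$. If $|\ell(\zeta_2)|$ is large enough, then $\ell(\zeta)^2\ge3(3\mathcal R^{or}+1)$ on $E^c$. Hence $\limsup\pi_n(E^c)\le1/3$ as well, which is a contradiction. ∎
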